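# Among C² Isotropic Random Functions Valid in All Dimensions, Only Gaussian Mixtures Allow Predictable Progress

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benning and Döring proved that the costs and gradient norms seen by gradient span algorithms on scaled isotropic Gaussian random functions are asymptotically deterministic. We prove a converse. Keep their scaling, isotropy and validity in all dimensions, drop Gaussianity, and assume $C^2$ sample paths. If, on every sphere around the origin, two random initializations see asymptotically the same gradient norm, then the function is a mixture of isotropic Gaussian random functions. No moment assumptions are needed. The threshold lies at two derivatives. We construct a stationary isotropic function, of class $C^{1,\alpha}$ for every $\alpha<1$, which is not such a mixture. Yet it reproduces every limiting cost curve of the squared exponential model that stays below its initial value, together with the gradient norms.

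## 1 Introduction

Different training runs of a large machine learning model often produce almost the same cost curve. Benning and Döring (2026) call this **predictable progress** and prove it for isotropic Gaussian random functions (GRFs). For a fixed gradient span algorithm, the costs and the inner products of the gradients converge to constants as the dimension $d$ tends to infinity.

Their model is isotropic, it uses one kernel that is valid in all dimensions, and it scales the fluctuations by $d^{-1/2}$. It is also Gaussian. This last assumption looks like a convenience, since it makes conditional distributions explicit, and one may hope to remove it by a universality argument. We show that this is impossible while the rest of the model is kept. In simplified terms:

> **Let $\mathbf f_d$ be the scaled restrictions to $\mathbb R^d$ of one isotropic random function with $C^2$ paths. If the gradient norm at initialization is predictable on every sphere around the origin, then this function is a mixture of isotropic GRFs. For $C^{1,\alpha}$ paths with $\alpha<1$ this is false.**

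So within this class, every $C^2$ model other than a Gaussian mixture is a counterexample to predictable progress, and it fails at step zero. For centered stationary models with decaying covariance, predictability of one gradient descent step also removes the mixture (Corollary 3).

The proof rests on a central limit theorem that needs no symmetry (Theorem 7). A function of many Gaussian variables is asymptotically normal if the length of its gradient converges to a constant, provided the function and its first two derivatives are bounded in probability on random spheres of every fixed dimension.

### Related work

For linear functions, isotropy in all dimensions already forces a Gaussian mixture. This is the theorem on **rotatable sequences** of Schoenberg (1938) and Freedman (1962). From degree two onwards it fails, because rotatable arrays may contain higher Wiener chaos (Aldous, 1981; Kallenberg, 2005). Our theorem gives a scalar condition that restores the conclusion for all $C^2$ functions. Benning and Schölpple (2026) classify the isotropic covariance kernels, which leaves the law undetermined.

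In **Malliavin calculus**, Nualart and Ortiz-Latorre (2008) proved that on a fixed Wiener chaos, asymptotic normality is equivalent to convergence of the gradient norm to a constant. Herry, Malicet and Poly (2024) strengthen the mode of convergence, again for bounded degree. Criteria for general functionals require concentration of a Stein kernel (Nourdin and Peccati, 2009) or a Hessian that is small in operator norm (Chatterjee, 2009; Nourdin, Peccati and Reinert, 2009). We use Chatterjee's inequality as the last step. The new part is to deduce smallness of a smoothed Hessian from the gradient norm. To our knowledge, this was not known without a bound on the degree.

In fixed dimension, differentiable solutions of the **eikonal equation** $|\nabla u|=1$ on the whole space are affine (see Caffarelli and Crandall, 2010). Theorem 7 is a dimension-free counterpart, and our example shows that one derivative no longer suffices. Three classical ideas inspired the proof: Riccati comparison from Riemannian geometry, the regularity gained by averaging over directions (Golse, Lions, Perthame and Sentis, 1988), and commutator estimates for mollifiers (DiPerna and Lions, 1989; Ambrosio and Figalli, 2009).

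### Organisation of the article

Section 2 states the results and Section 3 discusses their assumptions. Section 4 sketches the proof of the converse and then gives the details. Section 5 lists open questions. The example is constructed in Appendix A.

## 2 Setting and main results

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $|\cdot|_{\rm op}$ for the operator norm. Point masses count as normal distributions.

### 2.1 The class of optimization algorithms

A gradient span algorithm $\mathfrak G$ selects
$$x_{n+1}=x_0+\sum_{k=0}^n h_{n,k}\nabla f(x_k),$$
where the prefactors $h_{n,k}$ are continuous functions of the information
$$I_n(f)=\big(f(x_k),\ \langle\nabla f(x_k),\nabla f(x_l)\rangle : k,l\le n\big).$$
Its progress on a sequence of random functions $\mathbf f_d$ is *predictable* if every $I_n(\mathbf f_d)$ converges in probability to a deterministic limit $\mathscr I_n$. We denote the limiting costs by $\mathfrak f_n$.

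### 2.2 The class of random function distributions

Let $\mathbb R^\infty=\bigcup_d\mathbb R^d$, and let $O(d)$ act on the first $d$ coordinates. A function on $\mathbb R^\infty$ is $C^2$, or $C^{1,\alpha}$, if its restriction to every $\mathbb R^d$ is locally of that class. Gradients and Hessians are taken in $\mathbb R^d$.

**Definition 1 (Scaled sequence).** A random function $\mathbf F$ on $\mathbb R^\infty$ is *isotropic* if $\mathbf F\circ U$ has the law of $\mathbf F$ for all $d$ and all $U\in O(d)$. It is *stationary* if its law is translation invariant. Given $\mu\in C^1$, its scaled sequence is
$$\mathbf f_d(x)=\mu\big(\tfrac{|x|^2}{2}\big)+\tfrac1{\sqrt d}\,\mathbf F(x),\qquad x\in\mathbb R^d .$$

For centered Gaussian $\mathbf F$, these are the scaled sequences of Benning and Döring with a kernel valid in all dimensions.

**Definition 2 (Gaussian mixture).** $\mathbf F$ is a *Gaussian mixture* if its law is a mixture of laws of isotropic GRFs. In other words, it is Gaussian given a random radial mean and a random isotropic covariance.

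### 2.3 Main result: a converse to predictable progress

We begin with the stationary case, where the conclusion is simplest.

**Corollary 3 (One step decides).** *Let $\mathbf F$ be stationary, isotropic and $C^2$. Assume it is centered, has finite variance, and its covariance tends to zero at infinite distance. Let $\mu$ be constant. Then $\mathbf F$ is Gaussian if and only if*
$$|\nabla\mathbf f_d(0)|\qquad\text{and}\qquad \mathbf f_d\big(-\eta\nabla\mathbf f_d(0)\big)$$
*converge in probability to constants for all $\eta$ in some open interval of positive learning rates.*

The general result needs neither stationarity nor moments.

**Theorem 4 (Converse to predictable progress).** *Let $\mathbf F$ be isotropic and $C^2$. The following are equivalent.*

*(i) For every $r>0$, if $X_0,X_0'$ are uniform on the sphere $\{|x|=r\}\subset\mathbb R^d$ and independent of each other and of $\mathbf F$, then*
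$$|\nabla\mathbf f_d(X_0)|-|\nabla\mathbf f_d(X_0')|\xrightarrow{p}0\qquad(d\to\infty).$$

*(ii) $\mathbf F$ is a Gaussian mixture.*

Condition (i) follows from predictability of $I_0$ for every starting radius. The order of smoothness cannot be lowered.

**Theorem 5 (Two derivatives are needed).** *There is a stationary isotropic $\mathbf F$, of class $C^{1,\alpha}$ for every $\alpha<1$, with the following properties for $\mu=0$.*

*(a) It satisfies (i) but is not a Gaussian mixture.*

*(b) Let $\mathbf g_d$ be the centered GRF with covariance $\frac1d e^{-|x-y|^2/2}$, and let $\mathfrak G$ start at $x_0=0$. Suppose $I_n(\mathbf g_d)\xrightarrow{p}\mathscr I_n$, with limiting costs $\mathfrak f_1,\dots,\mathfrak f_n<0$. Then $I_n(\mathbf f_d)\xrightarrow{p}\mathscr I_n$.*

The convergence assumed in (b) is the conclusion of Benning and Döring's theorem. Since $\mathfrak f_0=0$, the sign condition says that the algorithm stays below its initial cost. For example, the first step of gradient descent gives $\mathfrak f_1=-\eta e^{-\eta^2/2}$, by (9) below.

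Theorem 4 will follow from a statement about deterministic functions. Let $Z$ be standard normal in $\mathbb R^d$, and let $\mathbf Z$ be a $d\times k$ matrix with independent standard normal entries.

**Definition 6 (Tame).** For $u_d\in C^2(\mathbb R^d)$ put $H_d=|u_d|+|\nabla u_d|+|\nabla^2u_d|$. The sequence is *tame* if, for every fixed $k$, the random variables $\sup_{\theta\in\mathbb S^{k-1}}H_d(\mathbf Z\theta)$ are tight in $d$.

**Theorem 7 (Constant gradient norm implies normality).** *Let $(u_d)$ be tame and assume $|\nabla u_d(Z)|\xrightarrow{p}\sigma$ for a constant $\sigma$. Then, for all $k$ and $\theta_1,\dots,\theta_m\in\mathbb S^{k-1}$, every limit point in distribution of $(u_d(\mathbf Z\theta_1),\dots,u_d(\mathbf Z\theta_m))$ is Gaussian.*

## 3 Discussion of the assumptions

**The gradient norm.** Let $\mathbf G$ be the centered GRF with covariance $e^{-|x-y|^2/2}$ and let $\mathbf F=\sin\mathbf G$, with $\mu=0$. Then $|\nabla\mathbf f_d(x)|\to|\cos\mathbf G(x)|$, which depends on the initialization. But $\mathbf f_d\to0$ uniformly, so the costs are trivially predictable. A converse must therefore use the gradient part of $I_n$.

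**Validity in all dimensions.** A gradient span algorithm on $\sinh(\mathbf g_d)$ is also one on $\mathbf g_d$, with different prefactors. So $\sinh(\mathbf g_d)$ inherits predictable progress without being Gaussian. It falls outside Definition 1, because $\sqrt d\,\sinh(\mathbf g_d(x))$ has a law that depends on $d$.

For such sequences Theorem 7 still gives asymptotic Gaussianity. Given cost functions $f_d$ and constants $m_d$, put
$$u_d(z)=\sqrt d\,\big(f_d(z/\sqrt d)-m_d\big).$$
Then $|\nabla u_d(Z)|$ is the gradient norm of $f_d$ at a Gaussian initialization, and $|\nabla^2u_d|$ is the root mean square of the eigenvalues of $\nabla^2f_d$. Tameness allows eigenvalues of order $\sqrt d$. This is the order at which the second order Poincaré inequality alone stops giving normality.

## 4 Proof of the main result

### 4.1 Sketch

Suppose $|\nabla u|$ were exactly constant. Differentiating twice shows that the Hessian $A$ obeys $\dot A=A^2$ along the gradient descent flow. Every nonzero eigenvalue then blows up in finite time, forwards or backwards. In fixed dimension this contradicts smoothness.

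In our setting the equation only holds in probability as $d\to\infty$, and the blow-up could occur on a set of vanishing measure. Lemma 9 shows that, for tame sequences, such a set can be removed by a cutoff with a small gradient. Lemma 10 justifies differentiating the approximate equation twice. Lemma 11 turns the blow-up into an inequality: non-negligible eigenvalues force every cutoff to have a non-negligible gradient. Hence the eigenvalues vanish, and normality follows.

### 4.2 Gaussian calculus

The norms $\|\cdot\|_p$ and the Sobolev spaces $W^{m,p}$ refer to the standard Gaussian measure. Let $L=\Delta-\langle z,\nabla\rangle$ and $P_t=e^{tL}$. Write $h=\sum_l h_l$ for the chaos expansion, so that $Lh_l=-lh_l$. Constants in this section never depend on $d$. We use the following facts for $p\ge2$ (Nualart, 2006, Chapter 1; for (G3), Pisier, 1986). The first three also hold for vector-valued $h$.

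**(G1)** $\|\nabla h\|_2^2=\sum_l l\|h_l\|_2^2$ and $\|Lh\|_2^2=\|\nabla h\|_2^2+\|\nabla^2h\|_2^2$. Moreover,
$$\|LP_th\|_2\le\min\big(t^{-1}\|h\|_2,\ t^{-1/2}\|\nabla h\|_2\big).$$

**(G2)** $\nabla P_th=e^{-t}P_t\nabla h$ and $|\nabla^iP_th|^2\le C_i\,t^{-i}P_t|h|^2$.

**(G3)** If $Z,Z'$ are jointly Gaussian standard normal vectors with cross-covariance $e^{-t}I$, then $\|h(Z)-h(Z')\|_p\le C_p\sqrt t\,\|\nabla h\|_p$.

**(G4)** Meyer's inequality: $\|Lh\|_p\le C_p\|h\|_{W^{2,p}}$.

**(G5)** If $w\in W^{2,4}$ has variance $s^2>0$, then its total variation distance to the normal law with the same mean and variance is at most
$$2\sqrt5\,s^{-2}\,\|\nabla w\|_4\,\big\||\nabla^2w|_{\rm op}\big\|_4 .$$
This is Theorem 2.2 of Chatterjee (2009), extended from $C^2$ functions by density.

**Definition 8 (Flat).** A sequence $u_d$ of functions of standard normal vectors is *flat* if there is $B<\infty$ such that, for every $\varepsilon>0$, some $w_d\in W^{2,4}$ satisfy, for all large $d$,
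$$\mathsf P(|u_d-w_d|>\varepsilon)\le\varepsilon,\qquad\|\nabla w_d\|_4\le B,\qquad\big\||\nabla^2w_d|_{\rm op}\big\|_4\le\varepsilon .$$

Every limit law of a flat sequence is normal. Indeed, by (G5) the bounded Lipschitz distance of $w_d$ from a normal law is at most $C\min(B\varepsilon/s^2,\,s)\le C(B\varepsilon)^{1/3}$, and the normal laws form a closed set.

Flatness is preserved under linear combinations, and under passing from $u_d$ to $\mathbf Z\mapsto u_d(\mathbf Z\theta)$ for a unit vector $\theta$. By the Cramér–Wold device, Theorem 7 therefore follows from this claim:

$$\text{Under the assumptions of Theorem 7, every subsequence of }(u_d)\text{ has a flat subsequence.}\tag{1}$$

### 4.3 Cutoffs with small derivatives

**Lemma 9.** *Let $(u_d)$ be tame, $p\ge2$ an integer and $\varepsilon>0$. There are $M<\infty$ and $\psi_d:\mathbb R^d\to[0,1]$ with $\psi_d=0$ on $\{H_d>M\}$ and $\|1-\psi_d\|_{W^{2,p}}\le\varepsilon$.*

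**Proof.** Take $k=4p+5$ and $\delta>0$. Choose $M$ such that $\mathcal B=\{\sup_\theta H_d(\mathbf Z\theta)>M\}$ has probability at most $\delta$ for all $d$. Let
$$h(z)=\mathsf P(\mathcal B\mid\mathbf Ze_1=z),\qquad\psi_d=1-h .$$
Then $h=1$ on $\{H_d>M\}$ and $\|h\|_p\le\delta^{1/p}$.

The event $\mathcal B$ is invariant under $\mathbf Z\mapsto\mathbf ZU$ for $U\in O(k)$. With $d\theta$ the uniform distribution on $\mathbb S^{k-1}$, this gives
$$\|h_l\|_2^2=\mathsf E\Big[\mathbf 1_{\mathcal B}\int h_l(\mathbf Z\theta)\,d\theta\Big]\le\sqrt\delta\,\|h_l\|_2\Big(\iint\langle\theta,\theta'\rangle^l\,d\theta\,d\theta'\Big)^{1/2}.$$
For $l\ge1$ the double integral is at most $C_k\,l^{-(k-1)/2}=C_k\,l^{-2p-2}$. Hence $\|L^ph\|_2\le C_p\sqrt\delta$.

We interpolate between this bound and $0\le h\le1$. Put $T_t=I-(I-P_t)^p$. Then
$$T_t-T_{2t}=P_t\,\Pi(P_t),\qquad \Pi(x)=\frac{(1-x^2)^p-(1-x)^p}{x}.$$
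Here $\Pi$ is a polynomial with $|\Pi(x)|\le C_p(1-x)^p$ on $[0,1]$. So $\|\Pi(P_t)h\|_\infty\le C_p$ and $\|\Pi(P_t)h\|_2\le C_pt^p\sqrt\delta$, and consequently $\|\Pi(P_t)h\|_p\le C_pt^2\delta^{1/p}$. By (G2), for $t\le1$,
$$\|(T_t-T_{2t})h\|_{W^{2,p}}\le C_p\,t\,\delta^{1/p},\qquad\|T_1h\|_{W^{2,p}}\le C_p\delta^{1/p}.$$
Since $T_th\to h$ as $t\to0$, summing over $t=\frac12,\frac14,\dots$ gives $\|h\|_{W^{2,p}}\le C_p\delta^{1/p}$. Now choose $\delta$ small. ∎

### 4.4 Smoothing almost commutes with the gradient norm

**Lemma 10.** *Let $(\tilde u_d)$ be bounded in $W^{2,6}$ and let $\mathcal W=P_t|\nabla\tilde u_d|^2-|P_t\nabla\tilde u_d|^2$. Along a subsequence,*
$$\lim_{t\to0}\limsup_{d\to\infty}\big(\|\mathcal W\|_2+\|L\mathcal W\|_2\big)=0 .$$

**Proof.** Write $h=\nabla\tilde u_d$. Pass to a subsequence along which $\|h_l\|_2^2\to\pi_l$ for every $l$. By (G1), $\sum_l l\pi_l<\infty$, and the tails $\sum_{l>m}\|h_l\|_2^2$ are $O(1/m)$ uniformly in $d$.

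Let $Z',Z''$ be the positions at time $t$ of two independent Ornstein–Uhlenbeck processes started at $Z$. Write $\delta h=h(Z')-h(Z'')$, so that $\mathcal W(Z)=\frac12\mathsf E[|\delta h|^2\mid Z]$.

Let $\bar Z$ be $Z'+Z''$, normalized to be standard normal. The difference $Z'-Z''$ is independent of $(Z,\bar Z)$. The correlation of $Z$ and $\bar Z$ is $e^{-\tau}$, where $e^{2\tau}=(1+e^{2t})/2$, so $\tau\ge t/2$. Therefore
$$\mathcal W=P_\tau V,\qquad V(\bar Z)=\tfrac12\mathsf E\big[|\delta h|^2\mid\bar Z\big].$$
By (G3), $\|\mathcal W\|_2\le Ct$.

Fix $s>0$ and define $V_s$ like $V$, with $P_sh$ in place of $h$. By (G2) and (G3),
$$\|\nabla V_s\|_2\le\|\delta\nabla P_sh\|_4\,\|\delta P_sh\|_4\le Ct\,s^{-1/2}.$$
The chaos expansion gives
$$\|\delta(h-P_sh)\|_2^2=2\sum_l(1-e^{-2tl})(1-e^{-sl})^2\|h_l\|_2^2 .$$
As $d\to\infty$, this converges to a limit of at most $4t\,\omega(s)$, where $\omega(s)=\sum_l l\pi_l(1-e^{-sl})^2$. We now use $\|\cdot\|_4\le\|\cdot\|_2^{1/4}\|\cdot\|_6^{3/4}$ and (G3) to obtain
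$$\limsup_d\|V-V_s\|_2\le\limsup_d\|\delta(h-P_sh)\|_4\,\|\delta(h+P_sh)\|_4\le Ct\,\omega(s)^{1/8}.$$
Applying the two bounds in (G1) to $V-V_s$ and to $V_s$ yields
$$\limsup_d\|L\mathcal W\|_2\le C\omega(s)^{1/8}+C\sqrt{t/s}.$$
Let $t\to0$ and then $s\to0$. Dominated convergence gives $\omega(s)\to0$. ∎

### 4.5 An integrated Riccati inequality

For a smooth function $v$ define
$$A=\nabla^2v,\qquad\rho=\lambda_{\max}(A),\qquad S=1+\sigma^2+|A|^2,\qquad g=Lv .$$
We measure the failure of $|\nabla v|=\sigma$ by
$$e=\tfrac12\big(|\nabla v|^2-\sigma^2\big),\qquad\mathcal R=2|e|+|Le|+|\nabla^2e| .$$

**Lemma 11.** *Let $K\ge1$ be an integer and $q=K+4$. Let $v\in C^\infty\cap W^{3,4q}$, and let $\zeta\in W^{1,4q}$ take values in $[0,1]$. Then the set*
$$\mathcal B_K=\{\rho>0,\ K\rho^2\ge2S,\ K\rho>g\}$$
*satisfies*
$$\mathsf E[\zeta^q\mathbf 1_{\mathcal B_K}]\le C_K\Big(\mathsf E|\langle\nabla v,\nabla\zeta\rangle|^q+\|\zeta\mathcal R\|_2\,\|v\|_{W^{2,2q}}^{K+2}\Big).$$

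**Proof.** Let $D=-\langle\nabla v,\nabla\,\cdot\,\rangle$. Differentiating $e$ gives
$$DA=A^2-\nabla^2e,\qquad Dg=|A|^2+\sigma^2+2e-Le .$$
The function $\rho$ is locally Lipschitz. Take a point where it is differentiable and a unit top eigenvector $w$ at that point. Then $\langle w,Aw\rangle$ touches $\rho$ from below, so both have the same gradient there. Using also $\operatorname{tr}A^3\le\rho|A|^2$, we get almost everywhere on $\{\rho>0\}$
$$D\rho\ge\rho^2-\mathcal R,\qquad DS\le2\rho S+2\sqrt S\,\mathcal R,\qquad Dg\le S+\mathcal R .\tag{2}$$

Define
$$\alpha=(K\rho_+^2-S)_+,\qquad\beta=(K\rho_+-g)_+,\qquad\phi=\rho_+^K\alpha\beta .$$
The assumptions give $\zeta^q\phi\in W^{1,2}$, so Gaussian integration by parts yields
$$\mathsf E\big[D(\zeta^q\phi)-g\,\zeta^q\phi\big]=0 .\tag{3}$$
The integrand vanishes almost everywhere on $\{\phi=0\}$. On $\{\phi>0\}$ we have $\sqrt S\le K\rho$, and (2) gives
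$$D\alpha\ge2\rho\alpha-4K\rho\,\mathcal R,\qquad D\beta\ge\alpha-2K\mathcal R .$$
Put $m=\rho+\beta$. Since $K\rho-g=\beta$ and $\alpha\le K\rho^2$ on this set, the product rule gives
$$\begin{aligned}D\phi-g\phi&\ge(\beta+2\rho)\phi+\rho^K\alpha^2-\mathcal R\big(K\rho^{K-1}\alpha\beta+4K\rho^{K+1}\beta+2K\rho^K\alpha\big)\\&\ge m\phi+\rho^K\alpha^2-7K^2\,\mathcal R\,m^{K+2}.\end{aligned}$$

The term $m\phi$ absorbs the derivative of the cutoff:
$$q\zeta^{q-1}|D\zeta|\,\phi\le\zeta^qm\phi+K\,(q|D\zeta|)^q .$$
This is clear if $q|D\zeta|\le\zeta m$. Otherwise it follows from $\phi\le Km^{q-1}$. Inserting both estimates in (3), we obtain
$$\mathsf E\big[\zeta^q\rho^K\alpha^2\mathbf 1_{\phi>0}\big]\le Kq^q\,\mathsf E|D\zeta|^q+7K^2\,\mathsf E\big[\zeta\mathcal R\,m^{K+2}\mathbf 1_{\phi>0}\big].$$
On $\mathcal B_K$ we have $\phi>0$ and $\rho^K\alpha^2\ge K^{-K/2}$. Finally, $m\le(K+1)(|A|+|g|)$, so the Cauchy–Schwarz inequality and (G4) finish the proof. ∎

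### 4.6 Proof of Theorem 7

We prove (1) and suppress the index $d$.

**Step 1: Localization.** Fix smooth functions $\chi_0,\chi_1:[0,1]\to[0,1]$. Let $\chi_0=0$ near $0$ and $\chi_0=1$ on $[\frac13,1]$. Let $\chi_1=0$ on $[0,\frac34]$ and $\chi_1=1$ near $1$. For $j\ge100$, let $\psi_j$ be given by Lemma 9 with $p=j$ and $\varepsilon=1/j$. Put
$$\tilde u_j=\chi_0(\psi_j)\,u,\qquad\zeta_j=\chi_1(\psi_j),\qquad\Omega_j=\{\psi_j>\tfrac34\},\qquad\Omega_j^+=\{\psi_j>\tfrac12\}.$$
For fixed $j$, the functions $\tilde u_j$ are bounded in $W^{2,j/2}$. Almost everywhere on $\Omega_j^+$ they agree with $u$, together with two derivatives. With an absolute constant $C$,
$$\|1-\zeta_j\|_{W^{2,j/2}}+\mathsf P(\zeta_j\ne1)\le C/j .\tag{4}$$

By (G3) with $p=24$, we have $\mathsf P(Z\in\Omega_j,\,Z'\notin\Omega_j^+)\le Ct^{12}$. Hence
$$\mathsf E\big[\mathbf 1_{\Omega_j}P_t|h|\big]\le Ct^6\|h\|_2\qquad\text{whenever }h=0\text{ on }\Omega_j^+ .\tag{5}$$
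The same holds for the pair of sets $\Omega_i\cap\Omega_j$ and $\Omega_i^+\cap\Omega_j^+$.

**Step 2: Smoothing.** Let $v_j=e^tP_t\tilde u_j$, and index the quantities of Section 4.5 accordingly. Since $\nabla v_j=P_t\nabla\tilde u_j$, we have
$$2e_j=P_th'+P_th''-\mathcal W,$$
where $h'$ and $h''$ are the parts of $|\nabla\tilde u_j|^2-\sigma^2$ on and off $\Omega_j^+$. We estimate the contribution of each term to $\|\mathbf 1_{\Omega_j}\mathcal R_j\|_2$.

- The function $h'$ is bounded and tends to zero in probability. By (G1), its contribution vanishes as $d\to\infty$ for fixed $t$.
- The contribution of $\mathcal W$ is controlled by Lemma 10 and (G1). We pass to a diagonal subsequence that works for all $j$.
- The function $h''$ is bounded in $L^4$. By (5), applied to $|h''|^2$, the curve $\Phi(t)=\mathbf 1_{\Omega_j}P_th''$ satisfies $\|\Phi(t)\|_2\le C_jt^3$. With (G2), also $\|\mathbf 1_{\Omega_j}\nabla^2P_th''\|_2\le C_jt^2$. Since $\|\Phi''(t)\|_2\le C_jt^{-2}$, Taylor's formula with increment $t^{5/2}$ gives $\|\mathbf 1_{\Omega_j}LP_th''\|_2=\|\Phi'(t)\|_2\le C_j\sqrt t$.

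We may therefore let $t=t_d\to0$ so slowly that
$$\|\mathbf 1_{\Omega_j}\mathcal R_j\|_2\to0\qquad\text{for every }j.\tag{6}$$

The functions $v_j$ are smooth, lie in $W^{3,j/2}$, and are bounded in $W^{2,j/2}$. Also $\|v_j-\tilde u_j\|_2\to0$. By (6) and uniform integrability,
$$\limsup_d\|\mathbf 1_{\Omega_j}\nabla v_j\|_p\le\sigma\qquad\text{for }p<j/2 .\tag{7}$$
Applying (5) to $\nabla^2(\tilde u_i-\tilde u_j)$ and $L(\tilde u_i-\tilde u_j)$ shows that different levels are compatible:
$$\mathbf 1_{\Omega_i\cap\Omega_j}\big(|A_i-A_j|+|g_i-g_j|\big)\xrightarrow{p}0 .\tag{8}$$

**Step 3: The eigenvalues vanish.** Fix $i$, $\delta>0$ and $K$, and take $j>\max(100,8q)$ with $q=K+4$. The functions $\zeta_j$ and $\nabla\zeta_j$ vanish off $\Omega_j$. So Lemma 11, together with (4), (6) and (7), gives
$$\limsup_d\mathsf P\big(\mathcal B_K(v_j)\big)\le C/j+C_K(\sigma/j)^q .$$
Outside $\mathcal B_K(v_j)$, the inequality $\rho_j>\delta$ implies $S_j>K\delta^2/2$ or $g_j\ge K\delta$. We transfer this alternative to level $i$ by (8):
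$$\limsup_d\mathsf P\big(\Omega_i\cap\{\rho_i>2\delta\}\big)\le\frac Cj+C_K\Big(\frac\sigma j\Big)^q+\sup_d\mathsf P\Big(S_i>\frac{K\delta^2}4\ \text{ or }\ g_i>\frac{K\delta}2\Big).$$
Let $j\to\infty$ and then $K\to\infty$. Since $S_i$ and $g_i$ are bounded in $L^1$, the right side tends to zero. The same argument applies to $-u$. Thus $\mathbf 1_{\Omega_i}|A_i|_{\rm op}\to0$ in probability, and also in $L^4$ by uniform integrability.

**Step 4: Flatness.** For $T\ge1$ let $w=\zeta_i\,T\sin(v_i/T)$. The product rule, (4), (7) and Step 3 give
$$\limsup_d\|\nabla w\|_4\le\sigma+\frac{CT}i,\qquad\limsup_d\big\||\nabla^2w|_{\rm op}\big\|_4\le\frac{C(T+\sigma)}i+\frac{\sigma^2}T .$$
On $\{\zeta_i=1\}$ we have $|w-u|\le|v_i-\tilde u_i|+|u|^3/T^2$, and $u(Z)$ is tight. Choosing first $T$ and then $i$ large verifies Definition 8 with $B=\sigma+1$. ∎

### 4.7 Proof of Theorem 4

**Step 1: $C^2$ paths give tightness.** Fix a closed ball $B\subset\mathbb R^k$. We claim that
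$$\sup_{x\in B}\Big(|\mathbf F(x)|+\frac{|\nabla\mathbf F(x)|}{\sqrt d}+\frac{|\nabla^2\mathbf F(x)|}d\Big)$$
is tight in $d$.

Let $\xi,\xi'\sim\mathcal N(0,I_d/d)$ be independent of each other and of $\mathbf F$. For a fixed matrix $A$, the variable $\langle\xi,A\xi'\rangle$ has second moment $|A|^2/d^2$ and fourth moment at most $9|A|^4/d^4$. By the Paley–Zygmund inequality, its modulus is at least $|A|/(2d)$ with probability at least $1/16$. We apply this, given $\mathbf F$, at a maximizer of $|\nabla^2\mathbf F|$ in $B$.

Some rotation that depends only on $\xi,\xi'$ fixes $\mathbb R^k$ pointwise and moves $\xi,\xi'$ into $\mathbb R^{k+2}$. So by isotropy,
$$\mathsf P\Big(\sup_B\frac{|\nabla^2\mathbf F|}d>M\Big)\le16\,\mathsf P\Big(|\xi||\xi'|\sup_B\big|\nabla^2(\mathbf F|_{\mathbb R^{k+2}})\big|>\frac M2\Big).$$
The right side tends to zero as $M\to\infty$, uniformly in $d$. The gradient is treated in the same way, using $\xi$ alone.

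The same comparison with $\mathbf F|_{\mathbb R^2}$ shows that
$$|\nabla\mathbf F(s_de_1)-\nabla\mathbf F(re_1)|/\sqrt d\xrightarrow{p}0$$
whenever $s_d\xrightarrow{p}r$ and $s_d$ is independent of $\mathbf F$.

**Step 2: Removing the mean.** The law of $\langle X_0,\nabla\mathbf F(X_0)\rangle$ does not depend on $d$. Hence
$$|\nabla\mathbf f_d(X_0)|^2=\mu'(r^2/2)^2r^2+|\nabla\mathbf F(X_0)|^2/d+o_p(1).$$
By tightness, (i) does not depend on $\mu$, and we take $\mu=0$.

For an isotropic GRF, the derivatives $\partial_j\mathbf F(re_1)$, $j\ge2$, are independent, centered and identically distributed, by invariance under sign changes and permutations. The law of large numbers proves (i) for each component of a mixture. Thus (ii) implies (i).

Assume (i) from now on, and put $u_d^r(z)=\mathbf F(rz/\sqrt d)$. By the last statement of Step 1,
$$|\nabla u_d^r(Z)|-|\nabla u_d^r(Z')|\xrightarrow{p}0$$
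for independent standard normal $Z,Z'$.

**Step 3: Identifying the conditional law.** Let $\mathcal J_d$ be the $\sigma$-algebra of $O(d)$-invariant events of $\mathbf F$, and let $\mathcal J=\bigcap_d\mathcal J_d$. Regular conditional laws exist because the path space is Polish. Fix nonzero $x_1,\dots,x_m\in\mathbb R^k$ and real $c_1,\dots,c_m$, and put
$$Y=\sum_ac_a\mathbf F(x_a),\qquad Y_d=\sum_ac_a\mathbf F\big(\mathbf Zx_a/\sqrt d\big)=\sum_ac_a\,u_d^{|x_a|}\big(\mathbf Zx_a/|x_a|\big).$$

We can write $\mathbf Zx/\sqrt d=U\Sigma x$. Here $\Sigma=(\mathbf Z^T\mathbf Z/d)^{1/2}\xrightarrow{p}I_k$, and $U$ is Haar distributed on $O(d)$ and independent of $(\Sigma,\mathbf F)$. By isotropy and continuity, $Y_d-\sum_ac_a\mathbf F(Ux_a)\xrightarrow{p}0$.

The law of $\sum_ac_a\mathbf F(Ux_a)$ given $\mathbf F$ is the law of $Y$ given $\mathcal J_d$. By reverse martingale convergence, it tends weakly to the law of $Y$ given $\mathcal J$, almost surely. Along a deterministic subsequence, the following therefore hold for almost every realization of $\mathbf F$:

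- The law of $Y_d$ given $\mathbf F$ converges to the law of $Y$ given $\mathcal J$.
- The convergence at the end of Step 2 holds given $\mathbf F$, for each $r=|x_a|$.

**Step 4: Applying the central limit theorem.** Let $M_{d,l}$ be the supremum in Definition 6 over $\mathbb S^{l-1}$, maximized over the $m$ sequences $u_d^{|x_a|}$. By Step 1, isotropy and the polar decomposition above, $M_{d,l}$ is tight in $d$. Choose nondecreasing unbounded functions $\Psi_l\ge0$ with $\sup_d\mathsf E\Psi_l(M_{d,l})\le1$. By Fatou's lemma, along our subsequence,
$$\liminf_d\sum_l2^{-l}\,\mathsf E[\Psi_l(M_{d,l})\mid\mathbf F]<\infty\quad\text{almost surely.}$$

Fix such a realization of $\mathbf F$. Along a further subsequence all $u_d^{|x_a|}$ are tame. Their gradient norms are tight, and two independent copies are asymptotically equal. So they converge to constants along another subsequence. By (1), we may also assume that all $m$ sequences are flat. Then $Y_d$ is flat and its limit law is normal.

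Hence $Y$ is almost surely normal given $\mathcal J$. Applying this to all rational $x_a,c_a$ and using continuity shows that $\mathbf F$ is Gaussian given $\mathcal J$. Since $\mathcal J$ consists of invariant events, the conditional law is invariant under a countable dense set of rotations, and thus isotropic. ∎

### 4.8 Proof of Corollary 3

Each of the two conditions implies that $|\nabla\mathbf f_d(0)|$ has a constant limit. By stationarity, (i) holds. The preceding proof shows that, for every $y$, $\mathbf F$ is Gaussian and isotropic about $y$ given the $\sigma$-algebra $\mathcal J^y$ of events invariant under rotations about $y$.

Take a coordinate $j$ outside the supports of $x,x',y$. By the conditional law of large numbers,
$$\mathsf{Cov}\big(\partial_j\mathbf F(x),\partial_j\mathbf F(x')\mid\mathcal J^y\big)=\lim_d\tfrac1d\langle\nabla\mathbf F(x),\nabla\mathbf F(x')\rangle\quad\text{almost surely.}$$
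The left side is continuous and invariant under rotations about $y$. The right side does not involve $y$. Using all rational $y$, we see that this kernel equals $\gamma(|x-x'|^2/2)$ for a random continuous function $\gamma$. The kernel is positive definite in every dimension. So $\gamma$ is the Laplace transform of a finite measure (Schoenberg, 1938), and is analytic on $(0,\infty)$.

The value $\gamma(0)$ is deterministic. If it is zero, then $\mathbf F=0$ and there is nothing to prove. Otherwise, isotropy makes $\mathsf{Cov}(\mathbf F(x),\nabla\mathbf F(0)\mid\mathcal J)$ a radial multiple of $x$. Differentiating in a coordinate outside the support of $x$ identifies the factor as $\gamma(|x|^2/2)$. Given $\mathcal J$, we thus have
$$\mathbf F(x)=\frac{\gamma(|x|^2/2)}{\gamma(0)}\langle x,\nabla\mathbf F(0)\rangle+\tilde{\mathbf F}(x).$$
Here $\tilde{\mathbf F}$ is independent of $\nabla\mathbf F(0)$, and its mean and variance are bounded on bounded sets, uniformly in $d$. It follows that
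$$\mathbf f_d\big(-\eta\nabla\mathbf f_d(0)\big)\xrightarrow{p}\mu-\eta\,\gamma\big(\eta^2\gamma(0)/2\big).\tag{9}$$

If $\mathbf F$ is Gaussian, then $\gamma$ is deterministic by the law of large numbers, and so is this limit.

Conversely, suppose the limit is deterministic on an interval of learning rates. Then $\gamma$ is deterministic by analyticity. Write the covariance given $\mathcal J^y$ as $\kappa(|x-y|,|x'-y|,\langle x-y,x'-y\rangle)$. Differentiating in $x_j$ and $x_j'$ gives $\partial_3\kappa=\gamma(|x-x'|^2/2)$ when $x-y$ and $x'-y$ are linearly independent. Integrating, we find for $|x-y|=|x'-y|$ that, given $\mathcal J^y$,
$$\mathbf F(x)-\mathbf F(x')\sim\mathcal N\Big(0,\ 2\int_0^{|x-x'|^2/2}\gamma(s)\,ds\Big).$$

Affinely independent points lie on a common sphere. The increments between them are therefore conditionally Gaussian with mean zero and deterministic covariance, and hence Gaussian. By continuity this extends to all finite sets of points. Finally, $\frac1m\sum_{l\le m}\mathbf F(le_1)\to0$ in $L^2$, because the covariance decays. So $\mathbf F$ is a limit of averages of its increments, and it is Gaussian. ∎

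## 5 Outlook

Theorem 7 is qualitative. It would be useful to bound the fluctuation of the gradient norm from below by an explicit function of the distance to normality. We have also not determined the exact modulus of continuity of the gradient, between $C^{1,\alpha}$ and $C^2$, at which Theorem 4 starts to hold.

## Appendix A. Proof of Theorem 5

Let $k(x)=e^{-|x|^2/2}$, and let $G_1,G_2,\dots$ be independent centered GRFs on $\mathbb R^\infty$ with covariance $k(x-y)$. Put $p_\ell=\mathsf P(G_1(0)>2^\ell)$. Divide the indices into consecutive blocks $\ell=1,2,\dots$ of size $\lceil\ell^2/p_\ell\rceil$, and set $a_i=2^\ell$ in block $\ell$. Define
$$q_i=(G_i-a_i)_+^2,\qquad Q_J=\sum_{i\in J}q_i,\qquad Q=Q_{\mathbb N},\qquad\mathbf F=-\sqrt Q .$$
Thus $-\mathbf F(x)$ is the $\ell^2$ distance from $(G_i(x))_i$ to a convex set. Stationarity and isotropy are immediate.

### A.1 Regularity

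**Lemma 12.** *For every $J\subset\mathbb N$, the function $Q_J$ is almost surely $C^1$. For $\alpha<1$, the $\alpha$-Hölder constant of $\nabla Q_J$ on the ball $B_R\subset\mathbb R^d$ has expectation at most $C_{\alpha,R}\,d$, uniformly in $J$.*

**Proof.** Consider one summand $q=(G-a)_+^2$, and let $p=\mathsf P(G(0)>a)$. At a fixed point, $G$ is independent of $\nabla G$ and of $\nabla^2G+GI$. Given $G>a$, the variable $(G^2-a^2)/2$ is stochastically dominated by a standard exponential variable. Moreover, $G^2-a^2$ bounds each of $2a(G-a)$, $(G-a)^2$ and $G(G-a)$ on this event. For unit vectors $v,v'$ we have the weak derivative
$$\partial_{v'}\partial_vq=2\cdot\mathbf 1_{G>a}\big(\partial_{v'}G\,\partial_vG+(G-a)\,\partial_{v'}\partial_vG\big).$$
Hence there are absolute constants $c,C>0$ with
$$\mathsf Eq\le Cp/a^2,\qquad\mathsf E|\partial_vq|\le Cp/a,\qquad\mathsf E\big[e^{2c|\partial_{v'}\partial_vq|}-1\big]\le Cp .\tag{10}$$

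Let $0<r=|x-y|\le1$ and $\Delta=c\,|\partial_vq(x)-\partial_vq(y)|/r$. Jensen's inequality along the segment gives $\mathsf E[e^{2\Delta}-1]\le Cp$. Also $\mathsf E\Delta\le Cp/(ar)$. Since $(e^z-1)^2\le z(e^{2z}-1)$ for $z\ge0$, the Cauchy–Schwarz inequality yields
$$\mathsf E[e^\Delta-1]\le Cp\min\big(1,(ar)^{-1/2}\big).$$
By independence,
$$\log\mathsf E\,e^{\sum_i\Delta_i}\le C\sum_\ell\ell^2\min\big(1,(2^\ell r)^{-1/2}\big)\le C\log^3(e/r).$$

Let $J$ be finite. A union bound over a $\frac12$-net of at most $5^d$ directions $v$ gives
$$\mathsf P\Big(|\nabla Q_J(x)-\nabla Q_J(y)|>Cr\big(\log^3(e/r)+d+s\big)\Big)\le e^{-s}.$$
For $j\ge2$, take $2^{-j}$-nets of $B_R$ with at most $(C_R2^j)^d$ points. Consider all pairs at distance at most $3\cdot2^{-j}$ from the nets $j$ and $j+1$. The largest gradient increment over these pairs has expectation at most $C_R2^{-j}(j^3+jd)$. Multiplying by $2^{j\alpha}$ and summing over $j$ proves the Hölder bound by chaining.

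For infinite $J$, (10) shows that the series for $Q_J$ and $\nabla Q_J$ almost surely converge absolutely at each fixed point. By Fatou's lemma and the Arzelà–Ascoli theorem, a random subsequence of the partial sums converges in $C^1(B_R)$. The limit is $Q_J$, and it inherits the bound. ∎

**Lemma 13.** *Almost surely, $Q>0$ everywhere.*

**Proof.** Fix $d$ and $R$. For $a=2^\ell$, cover $B_R\subset\mathbb R^d$ by $C_{d,R}\,a^{3d}$ balls of radius $a^{-3}$. On such a ball with center $y$, write
$$G_i(x)=k(x-y)G_i(y)+\tilde G_i(x).$$
The smooth function $\tilde G_i$ is independent of $G_i(y)$ and vanishes at $y$. For large $\ell$, it is bounded by $1/a$ on the small ball with probability at least $\frac12$. Also $\mathsf P(G_i(y)>a+2/a)\ge cp_\ell$. If both events occur, then $G_i>a$ on the whole small ball.

So the probability that the sum over block $\ell$ vanishes somewhere in $B_R$ is at most $C_{d,R}\,8^{d\ell}e^{-c\ell^2/2}$. This tends to zero as $\ell\to\infty$. ∎

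By the two lemmas, $\mathbf F$ is $C^{1,\alpha}$ for every $\alpha<1$.

### A.2 Proof of (a)

At a fixed point,
$$\nabla\mathbf F(x)=-\sum_iw_i(x)\nabla G_i(x),\qquad w_i(x)=\frac{(G_i(x)-a_i)_+}{\sqrt{Q(x)}}.$$
The weights satisfy $\sum_iw_i(x)^2=1$ and are independent of the gradients $\nabla G_i(x)$. Hence $\nabla\mathbf F(x)\sim\mathcal N(0,I_d)$, and (i) holds.

A normal variable that is almost surely negative is constant. If $\mathbf F$ were a Gaussian mixture, it would therefore be almost surely radial. This contradicts $\partial_2\mathbf F(e_1)\sim\mathcal N(0,1)$. ∎

### A.3 Proof of (b)

**Coupling.** Let $w=w(0)$ and $\tilde G_i=G_i-G_i(0)k$. The functions $\tilde G_i$ are independent of $(G_i(0))_i$. Therefore $\bar G=\sum_iw_i\tilde G_i$ is a copy of $\tilde G_1$, independent of $(G_i(0))_i$. With a further independent standard normal $\xi$, we may take
$$\mathbf g_d=-d^{-1/2}(\bar G+\xi k).$$

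Let $X_l$ and $Y_l$ be the iterates on $\mathbf f_d$ and $\mathbf g_d$. We show by induction on $l\le n$ that
$$\mathbf f_d(X_l)-\mathbf g_d(Y_l)\xrightarrow{p}0,\qquad|\nabla\mathbf f_d(X_l)-\nabla\mathbf g_d(Y_l)|\xrightarrow{p}0 .\tag{11}$$
For $l=0$ the gradients are equal and both values tend to zero. Let $l\ge1$. The induction hypothesis and the continuity of the prefactors give $|X_l-Y_l|\xrightarrow{p}0$, and $|Y_l|$ is tight. Write $y=Y_l$ and $\lambda=-\mathfrak f_l>0$.

**The value at $y$.** Given $(G_i(0))_i$, the family $(\tilde G_i-w_i\bar G)_i$ is independent of $\bar G$. The point $y$ depends only on $(\bar G,\xi)$. With one more independent standard normal $\xi'$, the variables
$$G_i'=k(y)G_i(0)+\tilde G_i(y)-w_i\bar G(y)+w_i\sqrt{1-k(y)^2}\,\xi'$$
are therefore independent and standard normal. We have $G_i(y)=G_i'+w_is$, where
$$s=-\sqrt d\,\mathbf g_d(y)+O_p(1)=\sqrt d\,(\lambda+o_p(1)).$$
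Since $w_i\ge0$, it follows that $(G_i(y)-a_i)_+/\sqrt d\xrightarrow{p}\lambda w_i$ for each $i$.

Put $\epsilon_m=(\sum_{i>m}w_i^2)^{1/2}$, which tends to zero almost surely. The sum $\sum_i(G_i'-a_i)_+^2$ has the law of $Q(0)$. So the triangle inequality gives
$$\sqrt{Q_{>m}(y)/d}\le\lambda\epsilon_m+o_p(1).\tag{12}$$
Consequently $Q(y)/d\xrightarrow{p}\lambda^2$.

**The gradient at $y$.** Dudley's entropy bound gives $\mathsf E\sup_{B_R}|\nabla\tilde G_1|\le C_R\sqrt d$. Given $w$, the tail $\sum_{i>m}w_i\tilde G_i$ is $\epsilon_m$ times a copy of $\tilde G_1$. Thus, for fixed $m$ and in Euclidean norm,
$$\frac{\nabla Q_{\le m}(y)}d=\frac{2\lambda}{\sqrt d}\sum_{i\le m}w_i\nabla\tilde G_i(y)+o_p(1)=-2\lambda\nabla\mathbf g_d(y)+\epsilon_mO_p(1)+o_p(1),$$
where the $O_p(1)$ term is tight uniformly in $m$.

The function $Q_{>m}/d$ is nonnegative. By Lemma 12, its gradient has a $\frac12$-Hölder constant $\Lambda$ on the unit ball around $y$ that is tight uniformly in $d$ and $m$. A step of length $t\le1$ against the gradient shows that
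$$\frac{|\nabla Q_{>m}(y)|}d\le\frac{Q_{>m}(y)}{d\,t}+\Lambda\sqrt t .$$
We use (12) and let $d\to\infty$, then $m\to\infty$, then $t\to0$. This gives
$$\big|\nabla Q(y)/d+2\lambda\nabla\mathbf g_d(y)\big|\xrightarrow{p}0 .$$

By Lemma 12, moving from $y$ to $X_l$ changes $Q/d$ and $\nabla Q/d$ by $o_p(1)$. Finally,
$$\mathbf f_d=-\sqrt{Q/d},\qquad\nabla\mathbf f_d=-\frac{\nabla Q/d}{2\sqrt{Q/d}} .$$
Since $\lambda>0$, this proves (11). Hence $I_n(\mathbf f_d)\xrightarrow{p}\mathscr I_n$. ∎
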